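# Optimal treatment regimes without positivity: minimax regret from noisy longitudinal records

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for estimating optimal treatment regimes usually assume positivity: every treatment has some chance of being given after every patient history. Clinical protocols violate this assumption by design, because they make treatment a function of recorded measurements. We determine the cost of the violation when the record consists of sparse, noisy readings of a latent trajectory.

We assume Gaussian errors of known variance, non-informative visit times, fixed numbers of visits and decisions, bounded outcomes, and trajectories in a Sobolev ball of order $r>1/2$. No model is imposed on the outcome regression or on the law of the trajectories. Suppose that treatment is assigned from the record by any unknown mechanism, possibly deterministic, under which each treatment sequence has probability bounded below given the visit times. We construct an estimator of the optimal dynamic regime with regret at most $n^{-1/4+o(1)}$.

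For protocols defined by finitely many linear inequalities in the readings, we find the exact minimax exponent. The minimax regret is $n^{-s/(2s+1)+o(1)}$ with $s=\min(r,\alpha/2)$, where $\alpha\in[1,\infty]$ is the Waldschmidt constant of a subspace arrangement determined by the protocol. The same estimator attains this rate without knowing the protocol. Such a protocol has the exponent of a sequentially randomized trial exactly when $\alpha\ge 2r$.

## 1 Introduction

A treatment regime converts the information available on a patient into a recommended treatment, at one decision point (Qian and Murphy, 2011) or at several (Robins, 1986; Murphy, 2003). This information often includes a few noisy measurements taken at irregular visits. Laber and Staicu (2018) modeled the measurements as a latent trajectory observed with error and introduced functional $Q$-learning. One of their main motives was to weaken the causal assumptions needed with observational data. For one decision and a linear outcome model, they obtained regret of order $K_nn^{-1/2}+K_n^{1/2}n^{-\Delta}$, where $K_n$ is a truncation level and $\Delta=1/4$ is attainable in sparse designs. They left nonparametric theory and multiple decisions for future work.

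Their analysis retains positivity, which is hard to defend for such data. Readings are taken so that they can be acted upon. In a clinic that follows a protocol, patients with the same record receive the same treatment, and positivity fails at every history.

The latent trajectory model suggests a way out. Measurement error affects treatment, and it affects the outcome only through treatment. Two patients with the same trajectory can therefore be treated differently under a deterministic protocol. We ask how much this variation is worth compared with randomization. For Gaussian errors and Sobolev-bounded trajectories, we give a sharp worst-case exponent over arbitrary mechanisms and the exact exponent for every polyhedral protocol. The latter depends on the least degree of a polynomial that vanishes to high order along the unbounded directions of the treatment regions.

The use of noise as a source of identification is not new. It appears in Robbins and Zhang (1988). Eckles et al. (2020) develop it for regression discontinuity designs and note that Gaussian noise permits point identification. Cai et al. (2025) characterize identification without overlap and estimate average effects in classes that allow extrapolation. Polynomial extrapolation from a subset is studied by Demanet and Townsend (2019) and Daskalakis et al. (2021). Other responses to poor overlap are partial identification (Khan et al., 2023) and pessimism, whose guarantees depend on coverage of the optimal rule (Jin et al., 2022). For discretely observed curves, minimax theory is available for functional linear regression (Yan and Yao, 2026). To our knowledge, none of this work determines the minimax regret as a function of the assignment mechanism.

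Our estimator uses the least squares density-ratio criterion of Kanamori et al. (2009) in a forward recursion related to that of Huang et al. (2023). Its treatment of visit times extends the tensor-product idea that Cai and Yuan (2010) used for covariance functions. The geometric step adapts the argument of Bombieri (1970) and Waldschmidt (1977), developed in transcendental number theory.

Section 2 describes the model. Section 3 gives the estimator and the main results, and Section 4 evaluates the exponent for several protocols. Section 5 discusses limitations. Proofs are in the Supplemental Material, which follows the references.

## 2 Treatment regimes based on noisy longitudinal records

There are $J$ decision points and a finite set $\mathcal A$ of at least two treatments. Overbars denote histories. For each $\bar a\in\mathcal A^J$, a subject has a potential outcome $Y^*(\bar a)$ and latent trajectories $Z_1^{\bar a},\dots,Z_J^{\bar a}$ on $[0,1]$, where $Z_j^{\bar a}$ depends on $\bar a$ only through $\bar a_{j-1}$.

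Before decision $j$ the subject is seen at $m$ times $\mathbf T_j\in\mathcal T=\{0<t_1<\dots<t_m<1\}$, with readings
$$\mathbf W_j=Z_j^{\bar A}(\mathbf T_j)+\boldsymbol\epsilon_j .$$
Write $X_j=(\bar{\mathbf W}_j,\bar{\mathbf T}_j)$ and $d=Jm$. The data are $n$ independent copies of $(X_J,\bar A_J,Y)$, with $Y=Y^*(\bar A_J)$. The numbers $J$, $m$, $r>1/2$ and $L\ge1$ are fixed. We assume:

**(A1)** $|Y^*(\bar a)|\le1$ and $\|Z_j^{\bar a}\|_{H^r}\le L$ almost surely, where $H^r$ is the Sobolev space on $[0,1]$. The joint law of these variables is otherwise arbitrary.

**(A2)** The vectors $\mathbf T_1,\dots,\mathbf T_J,\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_J$ are independent of one another and of the variables in (A1). Each $\boldsymbol\epsilon_j$ is $N(0,I_m)$. The unknown law $P_j$ of $\mathbf T_j$ has density between $1/L$ and $L$ relative to the uniform law on $\mathcal T$.

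**(A3)** $A_j$ is drawn from a measurable kernel $e_j(\cdot\mid X_j,\bar A_{j-1})$, using independent randomness if any is needed.

We call $e=(e_1,\dots,e_J)$ the *mechanism*. It may take only the values zero and one. A *regime* $\pi$ sets $A_j=\pi_j(X_j,\bar A_{j-1})$ instead. Its value $V(\pi)$ is the resulting mean outcome, and its regret is $\operatorname{Reg}(\pi)=\sup_{\pi'}V(\pi')-V(\pi)$.

Let $\gamma$ denote standard Gaussian measure in any dimension, and let $P$ denote the law of the visit times. For $x=(w,t)$ define
$$\Lambda_j^{\bar a}(x_j)=\prod_{i\le j}\prod_{v\le m}\exp\{w_{iv}Z_i^{\bar a}(t_{iv})-Z_i^{\bar a}(t_{iv})^2/2\},$$
$$D_j^{\bar a}=\mathbb E\Lambda_j^{\bar a},\qquad N^{\bar a}=\mathbb E\{Y^*(\bar a)\Lambda_J^{\bar a}\},\qquad \omega_j^{\bar a}=\prod_{i\le j}e_i(a_i\mid x_i,\bar a_{i-1}).$$
Conditioning on the latent variables gives the following facts, with densities taken relative to $\gamma\otimes P$:
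$$\begin{gathered}X_j\text{ has sub-density }\omega_{j-1}^{\bar a}D_j^{\bar a}\text{ on }\{\bar A_{j-1}=\bar a_{j-1}\}\text{ and }\omega_j^{\bar a}D_j^{\bar a}\text{ on }\{\bar A_j=\bar a_j\},\\ \mathbb E(Y\mid X_J,\bar A_J=\bar a)=N^{\bar a}(X_J)/D_J^{\bar a}(X_J).\end{gathered}\tag{1}$$
Likewise $V(\pi)=\int N^{\bar a^\pi(x)}(x)\,d(\gamma\otimes P)$, where $\bar a^\pi(x)$ is the sequence that $\pi$ generates along $x$. Define
$$q_J(x_J;\bar a)=N^{\bar a}(x_J),\qquad q_{j-1}(x_{j-1};\bar a_{j-1})=\int\max_a q_j(x_j;\bar a_{j-1},a)\,\gamma(dw_j)P_j(dt_j).\tag{2}$$
These are the usual $Q$-functions multiplied by $D_j$, and $|q_j|\le D_j$. Telescoping gives
$$q_0-V(\pi)=\sum_{j=1}^J\int\Big\{\max_aq_j(x_j;\bar a^\pi_{j-1},a)-q_j(x_j;\bar a_j^\pi)\Big\}\,d(\gamma\otimes P).\tag{3}$$
Thus maximizing $q_j$ at each stage is optimal, and (3) is the regret.

## 3 Functional $Q$-learning without positivity

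The data describe $N^{\bar a}$ only where $\omega_J^{\bar a}>0$. Because $N^{\bar a}$ is an entire function of $w$, it can be extrapolated, although extrapolation magnifies errors. To avoid paying this cost at every stage, we estimate $D_1,\dots,D_J,N$ forward in time, where the data lie, and extrapolate once.

### 3.1 Arbitrary assignment mechanisms

Set
$$R=2\sqrt{\log n},\qquad \rho^2=\max\{\log n/\log\log n,\;2R\},\qquad k=\lceil2\rho^2\rceil .$$
Let $B$ denote the cube $\{\|w\|_\infty\le R\}$ in any dimension. Let $K_r$ be the reproducing kernel of $H^r$, for a norm that dominates the $L^2$ norm. Let $\mathcal H_j$ be the reproducing kernel Hilbert space with kernel
$$1_{\{w,w'\in B\}}\prod_{v=1}^{jm}\frac{K_r(t_v,t'_v)}{1-w_vw'_v/\rho^4}.$$

Let $(s_l,\psi_l)$ be the eigenvalues and orthonormal eigenfunctions of $\prod_{v\le d}K_r(t_v,t_v')$ on $L^2(\mathcal T^J)$. For $b\ge0$, *block* $b$ consists of the $l$ with $2^{-2r(b+1)}<s_l\le2^{-2rb}$. Let $\Pi_b$ be the orthogonal projection in $\mathcal H_J$ onto the span of the features $w^\beta\psi_l(t)$ with $|\beta|\le k$ and $l$ in block $b$.

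For fixed $\bar a$ and $j\le J+1$, put $I_j=1_{\{\bar A_{j-1}=\bar a_{j-1}\}}$. For $j\le J$, put $U_j=1$, and let $X_j'$ be $X_j$ with $\mathbf W_j$ replaced by an independent $\xi\sim N(0,I_m)$. For the last step, put $U_{J+1}=Y$, $X_{J+1}=X'_{J+1}=X_J$ and $\mathcal H_{J+1}=\mathcal H_J$. Split the subjects into $J+2$ folds of nearly equal size, with empirical measures $\mathbb P_n^{(j)}$. The algorithm is as follows.

**(F1)** For each $\bar a$, start from $\widehat D_0=1$. For $j=1,\dots,J+1$, compute
$$\widehat D_{j,\lambda}=\arg\min_{f\in\mathcal H_j}\ \mathbb P_n^{(j)}\Big[I_j\big\{\mathbb E_\xi f(X_j')^2-2U_j\widehat D_{j-1}(X_{j-1})f(X_j)\big\}\Big]+\lambda\|f\|_{\mathcal H_j}^2,$$
and set $\widehat D_j=\widehat D_{j,1/n}$.

**(F2)** With $\lambda_b=2^b/n$, set $\widehat N^{\bar a}=\sum_{2^b\le n}\Pi_b\widehat D_{J+1,\lambda_b}$.

**(F3)** Compute $\widehat q_j$ from (2), using $\widehat N^{\bar a}$ and the empirical laws $\widehat P_j$ from the last fold. Let $\widehat\pi_j$ maximize $\widehat q_j$.

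The algorithm uses $r$. It neither uses nor estimates the mechanism.

We replace positivity with a condition that does not involve the readings:

**(A4)** There is $c_0>0$ such that $\Pr(\bar A_J=\bar a\mid\bar{\mathbf T}_J)\ge c_0$ almost surely for every $\bar a$.

**Theorem 3.1.** *Assume (A1)–(A4). Then*
$$\mathbb E\operatorname{Reg}(\widehat\pi)\le n^{-1/4+o(1)},$$
*where the $o(1)$ term depends only on $J,m,r,L,|\mathcal A|$ and $c_0$.*

No regularity of the mechanism is required, and the exponent does not deteriorate with $J$ or $m$.

### 3.2 Polyhedral protocols

Call $e$ *polyhedral* if there is $c>0$ such that, for every $\bar a$,
$$c\,1_{S_{\bar a}}(w)\le\omega_J^{\bar a}(w,t)\le1_{S_{\bar a}}(w)\quad\text{almost everywhere},$$
where $S_{\bar a}\subset\mathbb R^d$ is a nonempty finite union of convex polyhedra with nonempty interiors. This covers every decision tree that splits on fixed linear summaries of the readings and uses each treatment sequence with positive probability. Its leaves may be deterministic or randomized.

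For each polyhedron in $S_{\bar a}$, take the linear span of its recession cone, which is the cone of directions in which it is unbounded. Let $\mathcal V_{\bar a}$ be the union of these subspaces. A polynomial *vanishes to order $q$* on a set if all its derivatives of order less than $q$ vanish there. The Waldschmidt constant is
$$\alpha(\mathcal V)=\inf\Big\{\frac{\deg G}{q}:\ q\ge1,\ G\ne0\text{ a real polynomial vanishing to order }q\text{ on }\mathcal V\Big\}.$$
Since $0\in\mathcal V$, we have $\alpha(\mathcal V)\ge1$. It is infinite exactly when $\mathcal V=\mathbb R^d$. The *index* of the protocol is $\alpha=\min_{\bar a}\alpha(\mathcal V_{\bar a})$.

**Theorem 3.2.** *Let treatment be assigned as in (A3) by a fixed polyhedral mechanism of index $\alpha$, and let $s=\min(r,\alpha/2)$. Then*
$$n^{-\frac{s}{2s+1}-o(1)}\ \le\ \inf_{\widetilde\pi}\sup\mathbb E\operatorname{Reg}(\widetilde\pi)\ \le\ \sup\mathbb E\operatorname{Reg}(\widehat\pi)\ \le\ n^{-\frac{s}{2s+1}+o(1)}.$$
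*The suprema are over all laws satisfying (A1) and (A2). The infimum is over all estimators, including those that know the mechanism and the law of the visit times.*

A protocol therefore caps the usable smoothness of the trajectories at $\alpha/2$.

**Corollary 3.3.** *Under (A1)–(A3), a polyhedral protocol has the same minimax exponent as a sequentially randomized trial if and only if $\alpha\ge2r$. For every $J$, $m$ and $r$, and all sufficiently small $c_0$, the exponent $1/4$ in Theorem 3.1 cannot be improved.*

*Remark 3.4.* Some restriction on the error law is necessary. Take standard Laplace errors and $J=m=1$, and give treatment 1 exactly when $W>0$. Let $Z\equiv\zeta$ be uniform on $\{-2,-1\}$. Let outcomes be $\pm1$-valued, with conditional mean $\pm h(\zeta)$ under treatment 1 and zero otherwise, where $h(-2)=1$ and $h(-1)=-e^{-1}$. Then $\mathbb E\{h(\zeta)\mid W=w\}$ is zero for $w>0$ and positive for $w<-2$. The two signs give the same observed law but opposite optimal decisions on $\{w<-2\}$.

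*Remark 3.5.* The bound on the trajectories cannot be replaced by Gaussian tails. Take $J=m=1$ and $Z\equiv\zeta\sim N(0,1)$, and give treatment 1 exactly when $|W|\le1$. With $\delta=1/(2\sqrt k)$, expand $\sin^k(\delta w)=\sum_uc_ue^{\mathrm i\delta uw}$ and put $h(\zeta)=\sum_uc_ue^{\delta^2u^2+2\mathrm i\delta u\zeta}$. Then $\mathbb E\{h(\zeta)\mid W\}=\sin^k(\delta W)$. The $|c_u|$ form the law of a sum of $k$ random signs, so $|h|\le(1-2k\delta^2)^{-1/2}=\sqrt2$.

Now $|\sin^k(\delta W)|\le n^{-1+o(1)}$ on treated subjects, whereas $\mathbb E|\sin^k(\delta W)|\ge e^{-O(k)}=n^{-o(1)}$. The two-point argument of Section S5, with conditional means $\pm h/4$, rules out every polynomial rate.

## 4 Application to common protocols

Table 1 lists the exponents for several mechanisms.

| Mechanism | $\alpha$ | Minimax exponent |
|---|---|---|
| Sequentially randomized trial | $\infty$ | $r/(2r+1)$ |
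| Two treatments; one cutoff per stage on a linear summary of that stage's readings | $\infty$ | $r/(2r+1)$ |
| One stage; three treatments, for low, intermediate and high values of a linear summary | $1$ | $1/4$ |
| One stage; two treatments, the first given when at least $q$ of the $m$ readings lie in a bounded interval | $m/q$ | $\min\{r/(2r+1),\ m/(2m+2q)\}$ |

*Table 1: Exponents from Theorem 3.2. Linear summaries are nonzero; examples are the last value, the mean, and the change from the first visit.*

In the first two rows, each region has a full-dimensional recession cone. In the third, the middle region is a slab, so $\mathcal V$ is a hyperplane. Adding a middle tier to a cutoff rule thus lowers the exponent to $1/4$, however smooth the trajectories are.

In the fourth row, the second treatment has $\mathcal V=\mathbb R^m$. For the first, $\mathcal V$ consists of the vectors with at least $q$ zero coordinates. The product $w_1\cdots w_m$ shows that $\alpha\le m/q$. Conversely, if $G$ vanishes to order $p$ on $\mathcal V$, each of its monomials has degree at least $p$ in every set of $q$ variables. Averaging over these sets gives $\deg G\ge pm/q$.

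Evaluating the exponent in general is a problem in algebraic geometry. Take $J=1$ and $m=3$, and give one of two treatments on a union of prisms around $p$ very general lines through the origin. Then $\alpha$ is the Waldschmidt constant of $p$ very general points in the projective plane. The conjecture of Nagata (1959), which he proved for perfect squares, gives the value $\sqrt p$ for $p\ge10$.

## 5 Discussion

Under (A1)–(A4), the measurement error that motivated functional $Q$-learning also makes positivity unnecessary. The optimal dynamic regime can be learned at a polynomial rate from a cohort in which every patient followed one deterministic protocol. For polyhedral protocols, a single algebraic invariant measures the cost relative to randomization.

These results concern exponents. The $n^{o(1)}$ factors can be large, and the tuning constants were chosen for the proofs, so the results do not show that a protocol can replace a trial at clinical sample sizes. Remarks 3.4 and 3.5 show that the distributional assumptions matter. We have not treated baseline covariates, informative visits, or growing $J$ and $m$. The exact exponent for an individual non-polyhedral mechanism also remains open.

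## Supplemental Material

### S1 Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants depending only on the fixed quantities. We write $a\lesssim b$ for $a\le n^{o(1)}b$, uniformly in the unknown law. The tuning parameters satisfy $\rho=o(R)$ and
$$\rho^k=n^{1+o(1)},\qquad C^k\lesssim1,\qquad(R/\rho)^k\lesssim1,\qquad e^{CR\rho}\lesssim1 .$$

We use four published results.

**(R1)** If $K\subset\mathbb R^d$ is a convex body, $S\subset K$ has positive measure, and $\deg F\le k$, then $\sup_K|F|\le(4d|K|/|S|)^k\sup_S|F|$ (Brudnyi and Ganzburg, 1973).

**(R2)** Let $\widehat G$ be the average of $n$ independent, identically distributed positive operators with trace at most $C$ and mean $G$. For $\tau=C'\log n/n$ with $C'$ large, with probability at least $1-1/n$,
$$\tfrac12(G+\tau)\preceq\widehat G+\tau\preceq\tfrac32(G+\tau).$$
This is the operator Bernstein inequality (Minsker, 2017), applied after conjugation by $(G+\tau)^{-1/2}$.

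**(R3)** A sequence of plurisubharmonic functions on $\mathbb C^d$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function $u\not\equiv-\infty$ (Hörmander, 1994).

**(R4)** If $u\not\equiv-\infty$ is plurisubharmonic on $\mathbb C^d$, there is an entire $H\ne0$ with $\int|H|^2e^{-u}(1+|z|^2)^{-3d}<\infty$ (Bombieri, 1970; Hörmander, 1990, Section 4.4).

**Lemma S1.** *On $B$, $1\lesssim D_j\lesssim1$. Also $\int_{B^c}D_J\,d\gamma\lesssim n^{-2}$. The restrictions to $B$ satisfy $\|D_j\|_{\mathcal H_j}\lesssim1$ and $\|N\|_{\mathcal H_J}\lesssim1$.*

*Proof.* The trajectories are uniformly bounded, so $\Lambda_j=e^{O(R)}$ on $B$. The second claim is a Gaussian tail bound.

For the norms, $H^r$ is a Banach algebra. The coefficient of $w^i$ in $\exp(wZ-Z^2/2)$ is $e^{-Z^2/2}Z^i/i!$, which has $H^r$ norm at most $C^{i+1}/i!$. The kernel $(1-ww'/\rho^4)^{-1}$ makes the monomials orthogonal, with $\|w^i\|=\rho^{2i}$. Each factor of $\Lambda_j$ therefore has norm at most $Ce^{C\rho^2}\lesssim1$. Norms multiply under tensor products and do not increase under restriction. Take expectations and use $|Y^*|\le1$. ∎

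**Lemma S2.** *Let $\deg F\le k$. Each coefficient of $F$ has modulus at most $C^k\sup_{[-1,1]^d}|F|$. If $K$ is a convex body, $0\le\omega\le1$ and $\int_K\omega\ge c|K|$, then*
$$\sup_K|F|\le C^k|K|^{-1}\int_K\omega|F|.$$

*Proof.* The first claim follows by expanding $F$ in products of Chebyshev polynomials. For the second, $\{\omega\ge c/2\}$ occupies at least a fraction $c/2$ of $K$. By (R1), the set where $|F|<\{c/(16d)\}^k\sup_K|F|$ occupies at most a fraction $c/4$. Integrate over the difference of these sets. ∎

### S2 Errors of the forward regressions

Fix $\bar a$ and write $D_{J+1}=N$. For $j\le J+1$, let $\mu_j$ be the measure $\omega_{j-1}\,\gamma(dw)\,dt$ on the domain of $X_j$, restricted to $w\in B$. With inner products taken in $\mathcal H_j$, define
$$|f|_{j,\lambda}^2=\|f\|_{L^2(\mu_j)}^2+\lambda\|f\|_{\mathcal H_j}^2,\qquad |v|^*_{j,\lambda}=\sup\{\langle v,f\rangle:|f|_{j,\lambda}\le1\}.$$

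**Lemma S3.** *There is an event $\Omega_j$, determined by folds $1,\dots,j$ and of probability at least $1-C/n$, with the following property. For $\lambda\ge1/n$ we can write $\widehat D_{j,\lambda}-D_j=S_{j,\lambda}+b_{j,\lambda}$, where*
$$|b_{j,\lambda}|_{j,\lambda}^2\lesssim\lambda\ \text{ on }\Omega_j,\qquad \mathbb E\{\langle v,S_{j,\lambda}\rangle^21_{\Omega_j}\}\lesssim n^{-1}(|v|_{j,\lambda}^*)^2\ \text{ for all }v\in\mathcal H_j.$$
*In particular,*
$$\mathbb E\{\langle v,\widehat D_j-D_j\rangle^21_{\Omega_j}\}\lesssim n^{-1}(|v|^*_{j,1/n})^2.\tag{4}$$

*Proof.* Define operators by
$$\langle f,\widehat Gg\rangle=\mathbb P_n^{(j)}\{I_j\mathbb E_\xi f(X_j')g(X_j')\},\qquad\langle f,\widehat\Gamma g\rangle=\mathbb P_n^{(j)}\{I_jU_jf(X_j)g(X_{j-1})\}.$$
By (1) and Lemma S1, both $\mathbb E\{I_jf(X_j')^2\}$ and $\mathbb E\{I_jf(X_j)^2\}$ are within a factor $n^{o(1)}$ of $\|f\|^2_{L^2(\mu_j)}$. For $j\ge2$, $I_j\le I_{j-1}$ gives $\mathbb E\{I_jg(X_{j-1})^2\}\lesssim\|g\|^2_{L^2(\mu_{j-1})}$.

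The reproducing kernels are uniformly bounded, so (R2) applies to these three quadratic forms. With the Cauchy–Schwarz inequality, it shows that with probability at least $1-C/n$, for all $f$, $g$ and $\lambda\ge1/n$,
$$|f|^2_{j,\lambda}\lesssim\langle f,(\widehat G+\lambda)f\rangle,\tag{5}$$
$$|\langle f,\widehat\Gamma g\rangle|\lesssim|f|_{j,\lambda}\,|g|_{j-1,1/n}\qquad(j\ge2).\tag{6}$$
Let $\Omega_j$ be the intersection of this event with $\Omega_{j-1}$, where $\Omega_0$ is the whole space. If $u=(\widehat G+\lambda)^{-1}v$, then (5) gives $|u|^2_{j,\lambda}\lesssim\langle u,v\rangle$, and hence
$$|u|_{j,\lambda}\lesssim|v|^*_{j,\lambda}.\tag{7}$$

The solution of (F1) is $\widehat D_{j,\lambda}=(\widehat G+\lambda)^{-1}\widehat\Gamma\widehat D_{j-1}$. Put $b_{j,\lambda}=-\lambda(\widehat G+\lambda)^{-1}D_j$. Since $|D_j|^*_{j,\lambda}\le\lambda^{-1/2}\|D_j\|_{\mathcal H_j}$, the bound on $b_{j,\lambda}$ follows from (7) and Lemma S1. The remainder satisfies
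$$\langle v,S_{j,\lambda}\rangle=\langle u,\widehat\Gamma D_{j-1}-\widehat GD_j\rangle+\langle\widehat\Gamma^*u,\widehat D_{j-1}-D_{j-1}\rangle .$$

For the first term, condition on $\bar A_{j-1}$, $\bar{\mathbf W}_{j-1}$ and $\bar{\mathbf T}_{\min(j,J)}$ for all subjects in fold $j$. This fixes $u$ and the event (5). The term is an average of the conditionally independent variables
$$I_j\{U_jD_{j-1}(X_{j-1})u(X_j)-\mathbb E_\xi D_j(X_j')u(X'_j)\}.$$
They are centered by (1). Indeed, $\mathbf W_j$ has conditional $\gamma$-density $D_j/D_{j-1}$ when $j\le J$, and $Y$ has conditional mean $N/D_J$ when $j=J+1$. By Lemma S1, the conditional variance of the average is $\lesssim n^{-1}\langle u,\widehat Gu\rangle\le n^{-1}\langle u,v\rangle$. On the event (5), this is $\lesssim n^{-1}(|v|^*_{j,\lambda})^2$.

The second term vanishes when $j=1$. For $j\ge2$, $\widehat\Gamma^*u$ depends only on fold $j$. By (6) and (7), $|\widehat\Gamma^*u|^*_{j-1,1/n}\lesssim|v|^*_{j,\lambda}$. Condition on fold $j$ and apply (4) at step $j-1$. This completes the induction. ∎

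### S3 Reduction to a deterministic problem

Write $\mathcal H=\mathcal H_J$ and $\mu=\mu_{J+1}$. Let $\|\cdot\|_2$ be the norm of $L^2(\gamma\otimes dt)$ on $B\times\mathcal T^J$. If $f=\sum f_{\beta l}w^\beta\psi_l$, then
$$\|f\|_{\mathcal H}^2=\sum_{\beta,l}\rho^{4|\beta|}f_{\beta l}^2/s_l.\tag{8}$$
By the Cauchy–Schwarz inequality, the part of $f$ of degree greater than $k$ satisfies
$$\|f^{>k}\|_2\lesssim(R/\rho^2)^k\|f\|_{\mathcal H}\lesssim n^{-1}\|f\|_{\mathcal H}.\tag{9}$$
Define
$$M_b^{\bar a}=\sup\{\|\Pi_bf\|_2:\ \|f\|_{\mathcal H}\le1,\ \|f\|^2_{L^2(\mu)}\le\lambda_b\}.$$

**Lemma S4.** *Under (A1)–(A3), $\mathbb E\operatorname{Reg}(\widehat\pi)\lesssim n^{-1/2}+\max_{\bar a}\max_{2^b\le n}M_b^{\bar a}$.*

*Proof.* The eigenvalues of $K_r$ are $O(l^{-2r})$. Those of the product kernel on $[0,1]^d$ are products of these, and restriction to $\mathcal T^J$ cannot increase them. Block $b$ therefore has at most $C2^b(1+b)^{d-1}$ elements. Thus $\Pi_b$ has rank $\lesssim2^b$ when $2^b\le n$.

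By homogeneity, $\|\Pi_bf\|_2\le M_b\lambda_b^{-1/2}|f|_{J+1,\lambda_b}$. Lemma S3 then gives $\|\Pi_bb_{J+1,\lambda_b}\|_2\lesssim M_b$ on $\Omega_{J+1}$. Each coordinate of $\Pi_bf$ in a $\|\cdot\|_2$-orthonormal basis is a linear functional of $f$ with dual norm at most $M_b\lambda_b^{-1/2}$. Hence
$$\mathbb E\{\|\Pi_bS_{J+1,\lambda_b}\|_2^21_{\Omega_{J+1}}\}\lesssim2^bn^{-1}M_b^2/\lambda_b=M_b^2 .$$
By (8), (9) and Lemma S1, the part of $N$ omitted in (F2) has norm $\lesssim n^{-r}+n^{-1}\lesssim n^{-1/2}$. There are $O(\log n)$ blocks, so
$$\mathbb E\{\|\widehat N-N\|_21_{\Omega_{J+1}}\}\lesssim n^{-1/2}+\max_bM_b.\tag{10}$$

Let $\Delta_j=\sum_{\bar a_j}\int|\widehat q_j-q_j|\,d(\gamma\otimes P)$. By (3), $\operatorname{Reg}(\widehat\pi)\le\sum_j\Delta_j$. Since $|N|\le D_J$, Lemma S1 gives $\Delta_J\le C\sum_{\bar a}\|\widehat N^{\bar a}-N^{\bar a}\|_2+C/n$. Next,
$$\widehat q_{j-1}-q_{j-1}=\int(\max_a\widehat q_j-\max_aq_j)\,d\gamma\,d\widehat P_j+\int\max_aq_j\,d\gamma\,d(\widehat P_j-P_j).$$
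Condition on the functions $\widehat N^{\bar a}$. By (A2), $\widehat P_j$ is independent of $\widehat q_j$. Also $|\int\max_aq_j\,\gamma(dw_j)|\le D_{j-1}$, which integrates to one. Thus $\mathbb E\Delta_{j-1}\le\mathbb E\Delta_j+Cn^{-1/2}$ conditionally. Combine this with (10), bounding the regret by 2 on the exceptional events. ∎

### S4 Geometry of the treatment regions

Let $\mathcal V=V_1\cup\dots\cup V_p$ be a union of subspaces of $\mathbb R^d$. For each $\nu$, choose orthonormal coordinates $(x,y)$ in which $V_\nu=\{y=0\}$. In these coordinates define the complex tube
$$\mathbb D_\nu(\delta)=\{\|x\|_\infty\le1,\ \|y\|_\infty\le\delta\}.$$
Let $\|G\|_*$ be the supremum of $|G|$ on the complex Euclidean ball of radius $\sqrt d$. This ball contains every $\mathbb D_\nu(1)$, and $\|G\|_*$ bounds every coefficient of $G$.

**Lemma S5.** *For each $\tau>1/\alpha(\mathcal V)$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all homogeneous polynomials $G$ of any degree $i$,*
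$$\max_\nu\sup_{\mathbb D_\nu(\delta)}|G|\ge\delta^{\tau i}\|G\|_* .$$

*Proof.* The case $i=0$ is trivial. If some $V_\nu=\mathbb R^d$, the left side is at least $d^{-i/2}\|G\|_*$, which suffices. Assume then that every $V_\nu$ is proper, and suppose the claim fails. There are $\delta_\ell\to0$ and homogeneous $G_\ell$ of degrees $i_\ell\ge1$, with $\|G_\ell\|_*=1$, such that $u_\ell=i_\ell^{-1}\log|G_\ell|$ is at most $\tau\log\delta_\ell$ on every $\mathbb D_\nu(\delta_\ell)$.

By Hadamard's three-circles theorem, $\sup_{\mathbb D_\nu(\delta)}u_\ell$ is convex in $\log\delta$. It is nonpositive at $\delta=1$, so it is at most $\tau\log\delta$ for all $\delta\in[\delta_\ell,1]$. Homogeneity gives $u_\ell(z)\le\log|z|$, and the supremum of $u_\ell$ on the ball of radius $\sqrt d$ is zero. By (R3), a subsequence converges to a plurisubharmonic $u\not\equiv-\infty$. Almost everywhere,
$$u(z)\le\log|z|\ \text{ on }\mathbb C^d,\qquad u(x,y)\le\tau\log\|y\|_\infty\ \text{ on }\mathbb D_\nu(1).$$

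Apply (R4) to $2Mu$, for a large integer $M$, to obtain an entire $H\ne0$. The first bound on $u$ gives
$$\int|H|^2|z|^{-2M}(1+|z|^2)^{-3d}<\infty.$$
Homogeneous terms of different degrees are orthogonal on spheres, so $H$ is a polynomial of degree at most $M+2d$.

For $z_0\in V_\nu$ with $|z_0|<1$, the second bound makes $|H|^2|z-z_0|^{-2M\tau}$ integrable near $z_0$. Hence $H$ vanishes at $z_0$ to order at least $M\tau-d$. The derivatives concerned are polynomials, so they vanish on all of $V_\nu$. Taking real or imaginary parts of the coefficients gives a nonzero real polynomial with the same properties. Therefore $\alpha(\mathcal V)\le(M+2d)/(M\tau-d)$. Letting $M\to\infty$ gives $\alpha(\mathcal V)\le1/\tau$, a contradiction. ∎

**Lemma S6.** *Put $\alpha=1$ in the setting of Theorem 3.1, and let $\alpha$ be the index in the setting of Theorem 3.2. For every $\bar a$, almost every $t$, every $F=\sum_{|\beta|\le k}F_\beta w^\beta$ and every $\beta$,*
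$$\rho^{(1-1/\alpha)|\beta|}|F_\beta|\lesssim\Big\{\int_BF^2\,\omega_J^{\bar a}(w,t)\,\gamma(dw)\Big\}^{1/2}=:E(F).$$

*Proof.* Under (A4), $\int\omega_JD_J\,d\gamma\ge c_0$. The measure $D_J\,d\gamma$ has Lebesgue density at most one, and mass at most $c_0/2$ outside a fixed cube $K\supset[-1,1]^d$. Thus $\int_K\omega_J\,dw\ge c_0/2$, and Lemma S2 gives $|F_\beta|\lesssim E(F)$.

In the polyhedral case, let $Q$ be one of the polyhedra in $S_{\bar a}$, with subspace $V_\nu$. In the coordinates for $V_\nu$, let $K=\{\|x\|_\infty\le\rho,\ \|y\|_\infty\le C\}$ with $C$ large. The set $Q$ contains the sum of a fixed ball and its recession cone, and the cone has nonempty interior in $V_\nu$. Hence $|Q\cap K|\ge c|K|$. Also $K\subset B$, and the Gaussian density is $\gtrsim1$ on $K$.

By Lemma S2, every coefficient of $(x,y)\mapsto F(\rho x,y)$ is therefore $\lesssim E(F)$ in modulus. For the homogeneous part $F^{(i)}$ of degree $i$, this gives
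$$\rho^i\sup_{\mathbb D_\nu(1/\rho)}|F^{(i)}|\lesssim E(F).$$
This holds for every $\nu$. By Lemma S5, $\rho^{(1-\tau)i}\|F^{(i)}\|_*\lesssim E(F)$ for each fixed $\tau>1/\alpha$. Since $\rho^{(\tau-1/\alpha)i}\lesssim n^{\tau-1/\alpha}$ and $\tau$ is arbitrary, the claim follows. ∎

**Proof of Theorem 3.1 and of the upper bound in Theorem 3.2.** Take $\alpha$ as in Lemma S6, and let $f$ be feasible in the definition of $M_b$. By (9), its part of degree at most $k$ has squared $L^2(\mu)$ norm $\lesssim\lambda_b$. Apply Lemma S6 to that part, square, and integrate over $t$. Together with (8), this gives, for $|\beta|\le k$,
$$\sum_{l\text{ in block }b}f_{\beta l}^2\lesssim\min\{\lambda_b\rho^{-2(1-1/\alpha)|\beta|},\ 2^{-2rb}\rho^{-4|\beta|}\}.$$
On $B$ we have $|w^\beta|\lesssim\rho^{|\beta|}$, and the number of indices $\beta$ is $\lesssim1$. Writing $y=\rho^{2|\beta|}$,
$$M_b^2\lesssim\sup_{y\ge1}\ \min\{n^{-1}2^by^{1/\alpha},\ 2^{-2rb}y^{-1}\}.$$

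Let
$$\theta=\min\Big\{\frac{2r}{2r+1},\ \frac1{1+1/\alpha}\Big\}=\frac{2s}{2s+1},\qquad s=\min(r,\alpha/2).$$
Bound the minimum by the geometric mean with weights $\theta$ and $1-\theta$:
$$M_b^2\lesssim n^{-\theta}\,2^{b\{\theta-2r(1-\theta)\}}\sup_{y\ge1}y^{\theta/\alpha-(1-\theta)}\le n^{-\theta}.$$
Lemma S4 completes the proof. When $\alpha=1$ we have $\theta=1/2$, because $r>1/2$. ∎

### S5 Lower bounds

Take the visit times uniform on $\mathcal T$, and let the trajectories be unaffected by treatment. We prove two bounds, which together give the lower bound in Theorem 3.2.

**The bound $cn^{-r/(2r+1)}$.** Let $M=\lceil n^{1/(2r+1)}\rceil$. Let $\varphi$ be smooth, supported in $(0,1)$, equal to one on $[1/3,2/3]$, and valued in $[0,1]$. For $\upsilon\in\{-1,1\}^M$ put
$$g_\upsilon(t)=c_1M^{-r}\sum_{i=1}^M\upsilon_i\varphi(Mt-i+1).$$
For small $c_1$ we have $\|g_\upsilon\|_{H^r}\le L$, by interpolation between integer orders.

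Let $\vartheta$ be a fair random sign. Set $Z_1=\vartheta g_\upsilon$, $Z_j=0$ for $j>1$, and $Y^*(\bar a)=\vartheta\,\iota(a_1)$, where $\iota$ maps $\mathcal A$ onto $\{-1,1\}$. Let $h_\upsilon(\cdot,t)$ be half the difference between the $\gamma$-densities of $N\{g_\upsilon(t),I_m\}$ and $N\{-g_\upsilon(t),I_m\}$. Then
$$\operatorname{Reg}_\upsilon(\pi)=\int\{|h_\upsilon|-\iota(\pi_1)h_\upsilon\}\,d(\gamma\otimes P_1).$$

The Varshamov–Gilbert bound gives at least $2^{M/8}$ vectors at pairwise Hamming distance at least $M/8$. For two such vectors, with probability at least $24^{-m}$ all first-stage visits fall in the middle thirds of cells where they differ. On that event $h_{\upsilon'}=-h_\upsilon$ and $\int|h_\upsilon|\,d\gamma\ge cM^{-r}$. Thus $\operatorname{Reg}_\upsilon(\pi)+\operatorname{Reg}_{\upsilon'}(\pi)\ge cM^{-r}$ for every $\pi$.

The data are generated from $(\vartheta,X_1)$ by a kernel that does not depend on $\upsilon$. The pairwise Kullback–Leibler divergences are therefore at most $2nmc_1^2M^{-2r}\le2mc_1^2M$. For small $c_1$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives the bound.

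**The bound $n^{-\alpha/(2\alpha+2)-o(1)}$ when $\alpha<\infty$.** Fix $\bar a$ with $\alpha(\mathcal V_{\bar a})=\alpha$. Let $G\ne0$ have degree $g$ and vanish to order $q$ on $\mathcal V_{\bar a}$, with $g/q$ arbitrarily close to $\alpha$. Vanishing to order $q$ on $\{y=0\}$ means that every monomial has degree at least $q$ in $y$. We may therefore take $G$ homogeneous.

Let $i$ be the least integer with $\rho^{i(g+q)}\ge n^{1/2}$, and put $p=ig$. Then $p+d\le k$ for large $n$.

*Step 1: a polynomial that is small on the treatment region.* Expand $G^i=\sum_\beta c_\beta\mathrm{He}_\beta$ in probabilists' Hermite polynomials, and set
$$F=\prod_{v=1}^d(w_v-\partial_v)\,G^i=\sum_\beta c_\beta\mathrm{He}_{\beta+\mathbf 1}.$$
The polynomial $F$ has degree $p+d$ and coefficients of modulus at most $C^k$. It vanishes to order $iq-d$ on $\mathcal V_{\bar a}$. Each polyhedron in $S_{\bar a}$ is the sum of a polytope and its recession cone, so it lies within bounded distance of its subspace. Consequently
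$$\sup_{S_{\bar a}\cap B}|F|\lesssim\rho^{p-iq}.\tag{11}$$
The leading part $w_1\cdots w_dG^i$ has a coefficient of modulus at least $c^k$. Lemma S2, applied on $[-\rho,\rho]^d$, gives
$$\int_B|F|\,d\gamma\gtrsim\rho^p.\tag{12}$$
Finally, the identity $w^a=\sum_j a!\,\mathrm{He}_{a-2j}(w)/\{2^jj!(a-2j)!\}$ gives
$$\sum_\beta|c_\beta|\,\beta!\le C^kp!\lesssim\rho^{2p}.\tag{13}$$

*Step 2: realization by trajectories.* Index the $d$ visits by $v$. Choose smooth functions $\phi_v$ and $\chi_v\not\equiv0$ with $\phi_v=1$ on the support of $\chi_v$. Within each stage, let the supports of the $m$ functions $\phi_v$ be disjoint intervals in increasing order. For $(\zeta,\eta)\in[-c_2,c_2]^{2d}$ put
$$Z_j=\sum_{v\text{ in stage }j}(\zeta_v\phi_v+\eta_v\chi_v).$$
These trajectories satisfy (A1) for small $c_2\le1$. Let $\Lambda(\zeta,\eta;w,t)$ be the corresponding $\Lambda_J$, and define
$$\mathcal Lh=\sum_\beta c_\beta\,\partial_\zeta^\beta\partial_{\eta_1}\cdots\partial_{\eta_d}h(0,0).$$

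If some set $\{\chi_v\ne0\}$ contains no visit from its stage, then $\Lambda$ does not depend on $\eta_v$, and $\mathcal L\Lambda=0$. Otherwise, since each stage has exactly $m$ ordered visits, $\chi_v(t_v)\ne0$ for every $v$. The trajectory value at visit $v$ is then $\zeta_v+\eta_v\chi_v(t_v)$. By the Hermite generating function, in both cases
$$\mathcal L\Lambda(\cdot\,;w,t)=F(w)\chi(t),\qquad\chi(t)=\prod_v\chi_v(t_v).$$

Consider $\mathcal L$ on polynomials of degree at most $k$, with the supremum norm on $[-c_2,c_2]^{2d}$. By (13) and the coefficient bound in Lemma S2, its norm is $\lesssim\rho^{2p}$. Fix $\kappa\in(0,1/4)$ and put $\varepsilon=n^{-\kappa}\rho^{-2p}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on the cube, of total variation at most one, that agrees with $\varepsilon\mathcal L$ on these polynomials.

For $w\in B$, we have $|\Lambda|\le e^{CR\rho}\lesssim1$ on the complex polydisc of radius $\rho$ in $(\zeta,\eta)$. By Cauchy's estimate, the remainder after its Taylor polynomial of degree $k$ is $\lesssim\rho^{-k}\lesssim n^{-1}$ on the cube. The functional $\mathcal L$ has order at most $k$, so it annihilates the remainder. Therefore $N_\nu=\int\Lambda\,d\nu$ satisfies
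$$|N_\nu(w,t)-\varepsilon F(w)\chi(t)|\lesssim n^{-1}\qquad(w\in B).\tag{14}$$

*Step 3: two indistinguishable laws.* Draw $(\zeta,\eta)$ from a probability measure $\nu_0\ge|\nu|$, and put $h=d\nu/d\nu_0$, so that $|h|\le1$. Under the two laws, let $Y^*(\bar a)\in\{-1,1\}$ have conditional mean $h/2$ and $-h/2$, respectively. Let all other potential outcomes be independent fair signs. Then $N^{\bar a}=\pm N_\nu/2$.

By (11) and (14), $|N_\nu|\lesssim n^{-1/2-\kappa}$ on $S_{\bar a}\cap B$. The observed laws differ only in the conditional law of $Y$ on $\{\bar A_J=\bar a\}$. By (1), Lemma S1 and $|N_\nu|\le D_J$, the Kullback–Leibler divergence between the samples is at most
$$Cn\int\omega_J^{\bar a}\,\frac{N_\nu^2}{D_J}\,d(\gamma\otimes P)\lesssim n^{-2\kappa}+n^{-1}.$$
Their total variation distance therefore tends to zero.

Every regime has opposite values under the two laws. Under either law, one available regime gives $\bar a_{J-1}$ and then gives $a_J$ exactly when $N^{\bar a}>0$. Hence, for every $\pi$, (12) and (14) give
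$$\operatorname{Reg}_+(\pi)+\operatorname{Reg}_-(\pi)\ge\frac12\int|N_\nu|\,d(\gamma\otimes P)\gtrsim n^{-\kappa}\rho^{-p}\gtrsim n^{-\kappa-g/\{2(g+q)\}}.$$
Integrating against the minimum of the two sample densities gives the same lower bound, up to a constant, for the larger expected regret of any estimator. Let $\kappa\downarrow0$ and $g/q\to\alpha$. This completes the proof of Theorem 3.2. ∎

**Proof of Corollary 3.3.** A sequentially randomized trial has $S_{\bar a}=\mathbb R^d$ and $\alpha=\infty$. The first claim follows because $s/(2s+1)$ is strictly increasing.

For the second, give a designated first treatment exactly when the first reading lies in $[-1,1]$, and randomize all remaining choices uniformly. Sequences beginning with that treatment have a slab as their region, so $\alpha=1$. The functions $D_J$ are uniformly bounded below on compact sets, so (A4) holds for some $c_0>0$ and all laws satisfying (A1) and (A2). Theorem 3.2 gives minimax regret $n^{-1/4+o(1)}$ for this mechanism. ∎
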